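# Immersion and Invariance Orbital Stabilization with Several Passive Joints: Generic Actuation Thresholds for Oscillations along a Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Immersion and invariance designs make a mechanical system with one passive joint swing along a fixed curve, with a continuum of amplitudes governed by an integrable scalar equation. With $k$ passive joints there are $k$ such equations, and they must all agree. We determine how many actuators this takes for smooth frictionless systems. At a critical point of a generic potential, a system with $m$ actuators has such a curve if and only if $m\ge k-1$. A target oscillator chosen in advance can generically be immersed along a curve if and only if $m\ge k$. For two passive joints, controllability of the linearization suffices, even with one actuator. The curves solve an explicit ordinary differential equation, and a smooth static feedback makes the family of oscillations locally exponentially attractive with bounded state. The construction works for small amplitudes and extends to larger ones under explicit conditions. For two inverted pendula of lengths $l_1<l_2$ on a cart, the shorter one reaches the amplitude $\arccos(l_1/l_2)$. For three pendula of distinct lengths, no such curve passes through the upright position.

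## I. Introduction

Many machines perform their task by oscillating. Orbital stabilization produces the oscillation with an autonomous closed loop, so that no clock or reference signal is needed. For an underactuated machine, the designer must first find periodic motions that the passive joints allow, and then make them attractive.

One group of methods shapes or regulates an energy function [1]. Another confines the configuration to a curve by means of virtual holonomic constraints (VHC) [2], [3]. With one passive joint, the motion along the curve obeys an integrable scalar equation, and a single curve carries a whole family of oscillations. The immersion and invariance (I&I) method of Ortega, Yi, Romero and Astolfi [4] starts instead from a target oscillator and immerses it by solving the Francis–Byrnes–Isidori (FBI) equation. Romero and Yi [5] carried this out along a curve for a class of systems with one passive joint, and analyzed boundedness of the full state. They left the case of several passive joints open.

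With $k$ passive joints, a regular VHC leaves $k$ degrees of freedom [6], and the closed orbits of the reduced dynamics become hard to characterize [7]. A curve gives $k$ equations for one unknown function. Shiriaev, Freidovich and Gusev [8] use these equations to construct a transverse linearization along a motion that is assumed to be given. To our knowledge, there is no general result saying when the $k$ equations can be made to coincide.

This paper gives such a result for frictionless systems with $m$ actuators and an arbitrary inertia matrix. Its contributions are the following.

- **C1** We solve the FBI equation along a curve through an equilibrium, for every small-oscillation frequency, under a rank condition that is generic when $m\ge k-1$. A stronger rank condition, generic when $m\ge k$, allows the whole target to be prescribed near the equilibrium.
- **C2** We make the resulting family locally exponentially attractive, with bounded state. Controllability of the transverse dynamics is deduced from algebraic conditions that always hold at small amplitudes.
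- **C3** We prove that both thresholds are sharp for generic potentials. When $m\le k-2$, generically no arc can even be traversed with two different speed profiles.

Section II sets up the problem, and Section III states and proves the results. Section IV compares them with earlier work, Section V treats pendula on a cart, and Section VI concludes. The Appendix lists the I&I conditions.

**Notation.** All mappings are $C^\infty$. We write $D$ for the Jacobian, $\partial_i$ for $\partial/\partial q_i$, and $\partial_v=\sum_i v_i\partial_i$. A prime denotes $d/d\theta$, where $\theta$ is the curve parameter. For $R$ of full row rank, $R^\dagger=R^\top(RR^\top)^{-1}$. A set of functions is *residual* if it contains a countable intersection of open dense sets, in the topology of uniform convergence of all derivatives on compact sets. Residual sets are dense.

## II. Mechanical systems and problem formulation

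Consider
$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla V(q)=\mathrm{col}(0,\tau),\qquad \tau\in\mathbb R^m. \tag{1}$$
The configuration $q=\mathrm{col}(q_u,q_a)$ lies in an open subset of a product of lines and circles. It has $k\ge1$ passive and $m\ge 1$ actuated components, and $n=k+m$. The matrix $M$ is positive definite, and
$$C_{ij}(q,v)=\tfrac12\sum_l(\partial_lM_{ij}+\partial_jM_{il}-\partial_iM_{jl})v_l .$$
Let $C_u$ consist of the first $k$ columns of $C$. Put $\gamma=\nabla_{q_u}V$ and
$$W=\begin{bmatrix}M_{uu}&M_{ua}\end{bmatrix},\qquad Z=\begin{bmatrix}M_{uu}^{-1}\\0\end{bmatrix},\qquad Y=\begin{bmatrix}-M_{uu}^{-1}M_{ua}\\ I_m\end{bmatrix}.$$
Then $WZ=I_k$ and $\ker W=\operatorname{im}Y$. Let $N(q,v)$ be the $k\times n$ matrix with rows $v^\top\partial_iM$, $i\le k$. It satisfies $N(q,v)w=N(q,w)v$. The passive rows of (1) read
$$\frac{d}{dt}(W\dot q)-\tfrac12N(q,\dot q)\dot q+\gamma(q)=0. \tag{2}$$

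The collocated pre-feedback [9] makes $u=\ddot q_a$ the new input and gives
$$\ddot q=f_0(q,\dot q)-Z\gamma+Yu,\qquad f_0(q,v)=Z\left[\tfrac12N(q,v)-\partial_vW\right]v, \tag{3}$$
with state $x=\mathrm{col}(q,\dot q)$. The motions of (3) are exactly the solutions of (2).

An *equilibrium* is a point $q_*$ with $\gamma(q_*)=0$. Define
$$A(q)=D\gamma\,Z\in\mathbb R^{k\times k},\qquad B(q)=D\gamma\,Y\in\mathbb R^{k\times m},$$
and let $A_*,B_*$ be their values at $q_*$. With $e=W(q_*)\delta q$, the linearization of (3) is $\ddot e=-A_*e-B_*\delta q_a$, $\delta\ddot q_a=u$. Our standing assumption for the construction is the following.

- **A1.** The linearization at $q_*$ is controllable. Equivalently, by the Hautus test, $(A_*,B_*)$ is controllable.

The targets used in [4], [5] have the form $\ddot s=\rho_0(s)+\beta(s)\dot s^2$. The change of parameter $d\theta/ds=\exp(-\int_0^s\beta)$ removes the quadratic term. We therefore call *target* a system
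$$\dot\xi=\alpha(\xi):=\mathrm{col}(\xi_2,\rho(\xi_1)),\qquad \rho(0)=0,\quad \rho'(0)=-\omega^2<0, \tag{4}$$
where $\xi=(\theta,\dot\theta)$, and we call $\omega$ its frequency. Its energy is $H=\frac12\xi_2^2+U(\xi_1)$, with $U(\theta)=-\int_0^\theta\rho$.

Let $J=[\theta_-,\theta_+]$, with $\theta_-<0<\theta_+$, be such that $U(\theta_-)=U(\theta_+)=:\bar h$ and $\theta\rho(\theta)<0$ on $J\setminus\{0\}$. We call
$$\mathcal D=\{\xi:\ \xi_1\in J,\ H(\xi)\le\bar h\}$$
a *period disc*. Every target has arbitrarily small period discs. As in [5], the immersion is the lift of a curve:
$$\pi(\xi)=\mathrm{col}\big(\varphi(\xi_1),\varphi'(\xi_1)\xi_2\big). \tag{5}$$

**Problem Formulation.** Find a target, a period disc $\mathcal D$, a curve $\varphi$ that embeds $J$ with $\varphi(0)=q_*$, and a smooth feedback $u(x)$ near $\pi(\mathcal D)$, such that:

1. $\pi(\xi(t))$ solves the closed loop for every solution $\xi(t)$ of (4) in $\mathcal D$;
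2. $\pi(\operatorname{int}\mathcal D)$ has a relatively compact, forward invariant, open neighborhood in which every closed-loop solution converges exponentially to one of these solutions.

## III. Main result

The second assumption also involves only $M(q_*)$ and $\nabla^2V(q_*)$.

- **A2.** $\operatorname{rank}B_*\ge k-1$.

**Remark 1.** A1 implies $B_*\neq0$, so A2 follows from A1 when $k\le2$. If $\operatorname{rank}B_*=k$, both assumptions hold.

A motion $q=\varphi(\theta(t))$ with $\varphi'\ne0$ and $\dot\theta\neq0$ is said to traverse the arc $\varphi$ with *speed profile* $E(\theta)=\dot\theta^2/2$.

**Theorem 1.**

1. Under A1 and A2, the problem has a solution for every frequency $\omega>0$, with any prescribed exponential rate.
2. If $\operatorname{rank}B_*=k$, it has a solution for every prescribed target and rate, on a sufficiently small period disc.
3. For every $M$ there is a residual set of potentials with the following property. If $m\ge k-1$, then A1 and A2 hold at every critical point of $V$. If $m\le k-2$, then the problem has no solution at any point, and no arc is traversed with two different speed profiles.
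4. For every $M$ and every target there is a residual set of potentials with the following property. If $m\ge k$, then $\operatorname{rank}B=k$ at every critical point of $V$. If $m\le k-1$, then the problem has no solution with that target at any point.

The proof consists of three propositions.

### A. Immersion

Put $p=W(\varphi)\varphi'$. Substituting $q=\varphi(\theta(t))$ in (2) gives
$$p\,\ddot\theta+\left[p'-\tfrac12N(\varphi,\varphi')\varphi'\right]\dot\theta^2+\gamma(\varphi)=0. \tag{6}$$
The FBI equation for (4) and (5) says that (6) holds with $\ddot\theta=\rho(\theta)$ for all $(\theta,\dot\theta)$ under consideration. It is therefore equivalent to
$$p'=\tfrac12N(\varphi,\varphi')\varphi', \tag{7a}$$
$$\gamma(\varphi)+\rho\,p=0. \tag{7b}$$

Equation (7a) says that $\varphi$ is a motion of the same mechanism *without its potential*, with $\theta$ as time. We adjoin a double integrator for $\rho$ and obtain the control system
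$$q'=v,\qquad v'=f_0(q,v)+Y(q)a,\qquad \rho'=\sigma,\qquad \sigma'=b. \tag{8}$$
It has $m+1$ inputs $(a,b)$. Equation (7b) asks us to hold the $k$ outputs $h=\gamma(q)+\rho W(q)v$ at zero. Thus the freedom to choose the target counts as one more actuator.

Along (8) we have $(Wv)'=\frac12N(q,v)v$. Using $WY=0$, we get
$$h'=D\gamma\,v+\tfrac12\rho N(q,v)v+\sigma Wv,\qquad h''=\Psi+R_0\,\mathrm{col}(a,b). \tag{9}$$
Here $\Psi(q,v,\rho,\sigma)$ is the derivative of $h'$ along (8) with $a=0$, $b=0$, and
$$R_j=\begin{bmatrix}B+\rho\,(N+2j\,C_u^\top)Y&\ \ Wv\end{bmatrix}\in\mathbb R^{k\times(m+1)},\qquad j=0,1, \tag{10}$$
with $N$ and $C_u$ evaluated at $(q,v)$. The matrix $R_1$ will be used for attractivity.

**Proposition 1.**

(a) Under A1 and A2, for every $\omega>0$ there is a vector $v_0$ such that $p_0=W(q_*)v_0$ satisfies
$$p_0\ne0,\qquad D\gamma(q_*)v_0=\omega^2p_0,\qquad \operatorname{rank}\begin{bmatrix}B_*&p_0\end{bmatrix}=k. \tag{11}$$
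The solution of (8) with
$$\mathrm{col}(a,b)=-R_0^\dagger\Psi,\qquad (q,v,\rho,\sigma)(0)=(q_*,v_0,0,-\omega^2) \tag{12}$$
gives a solution $\varphi=q$ of (7). It continues as long as it stays in a compact subset of the region where $\operatorname{rank}R_0=k$.

(b) If $\operatorname{rank}B_*=k$, then for every target, (7) has a solution near $\theta=0$ such that $\varphi(0)=q_*$ and $v_0=\varphi'(0)$ satisfies (11).

*Proof.* Write $v_0=Zp_0+Yw_0$. The middle condition in (11) becomes
$$(A_*-\omega^2I)p_0+B_*w_0=0. \tag{13}$$
If $\operatorname{rank}B_*=k$, take any $p_0\neq0$ and solve for $w_0$.

Otherwise, let $\ell^\top$ span the left kernel of $B_*$. By A1, $\ell^\top$ is not a left eigenvector of $A_*$. Hence $\ell^\top$ and $\ell^\top(A_*-\omega^2I)$ are linearly independent, and we can choose $p_0$ with
$$\ell^\top p_0=1,\qquad \ell^\top(A_*-\omega^2I)p_0=0.$$
The first equality gives the rank condition in (11). The second makes (13) solvable.

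At the initial point of (12) we have $R_0=[B_*\ \ p_0]$, $h=0$ and $h'=0$. Thus (8), (12) is a smooth differential equation near that point. By (9), $h''=0$ along its solution, so $h\equiv0$. This proves (a).

For (b), set $b=\rho''(\theta)$, with the prescribed $\rho$, and
$$a=-(B+\rho NY)^\dagger(\Psi+b\,Wv).$$
This is smooth near the same initial point and again gives $h\equiv 0$. ∎

**Remark 2.** Where $R_0$ has rank $k$, every solution of (7) is obtained by adding an element of $\ker R_0$ to the input in (12). This leaves $m+1-k$ free functions. If $m=k-1$, the initial data determine the solution. If $k=2$ and $m=1$, then (13) determines $v_0$ up to a factor, which only rescales $\theta$. Under A1 there is then, locally, exactly one curve through $q_*$ for each frequency.

### B. Attractivity and boundedness

Let $(\varphi,\rho)$ solve (7) near $J$, where $\rho$ is a target with period disc $\mathcal D$ and $\varphi$ embeds $J$. The disc need not be small. We evaluate $R_j$ at $(\varphi,\varphi',\rho)$ and make the following assumption.

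- **A3.** One of these conditions holds.
  - **(a)** $R_0$ and $R_1$ have rank $k$ on $[0,\theta_+]$.
  - **(b)** $R_0$ is invertible on $J$, and the system is of *cart type*: $k=2$, $m=1$, $M$ and $V$ do not depend on $q_a$, $M_{aa}$ is constant, and $\mu(q_u):=M_{ua}$ is a gradient.

Choose a smooth $n\times(n-1)$ matrix $\Xi(\theta)$ whose columns complete $\varphi'(\theta)$ to a basis. Then $q=\varphi(\theta)+\Xi(\theta)\zeta$ defines coordinates near $\varphi(J)$. Put
$$\xi=(\theta,\dot\theta),\qquad z=(\zeta,\dot\zeta),\qquad c(\xi)=\varphi_a''(\xi_1)\xi_2^2+\varphi_a'(\xi_1)\rho(\xi_1).$$
By (7), the input $c$ keeps $z=0$ and produces the dynamics (4). With $u=c(\xi)+\tilde u$, system (3) therefore takes the form
$$\dot\xi=\alpha(\xi)+O(|z|+|\tilde u|),\qquad \dot z=F(\xi)z+L(\xi)\tilde u+O(|z|^2+|z||\tilde u|), \tag{14}$$
uniformly for $\xi\in\mathcal D$ and small $z$.

Let $X_t$ be the flow of (4), and let $\Phi_t(\xi)$ be the transition matrix of $\dot z=F(X_t\xi)z$. The periods in $\mathcal D\setminus\{0\}$ are bounded, since they vary continuously and tend to $2\pi/\omega$ at the origin. Fix $T$ larger than their supremum, and fix $\lambda>\lambda_0:=\max_{\mathcal D}\|D\alpha\|$. Following Cheng's construction for linear time-varying systems [10], define
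$$\Gamma(\xi)=\int_0^Te^{-2(\lambda+1)t}\,\Phi_t^{-1}L(X_t\xi)L(X_t\xi)^\top\Phi_t^{-\top}\,dt .$$

**Proposition 2.** Under A3, $\Gamma$ is positive definite on $\mathcal D$, and the feedback
$$u=c(\xi)-L(\xi)^\top\Gamma(\xi)^{-1}z \tag{15}$$
solves the problem with rate $\lambda$. Solutions starting in some neighborhood of $\pi(\operatorname{int}\mathcal D\setminus\{0\})$ converge to non-trivial periodic solutions.

*Proof.* We follow the conditions in the Appendix. The nonzero level sets of $H$ in $\mathcal D$ are closed curves without equilibria, which gives **Y1**. Condition **Y2** is (7). Condition **Y3** holds near $\pi(\mathcal D)$, with $z$ as the off-the-manifold coordinate. It remains to prove that $\Gamma>0$, and then **Y4** and convergence.

*Step 1: the adjoint equation.* Suppose $\Gamma(\xi)\nu_0=0$, and put $\nu(t)=\Phi_t^{-\top}\nu_0$. Then $\nu^\top L(X_t\xi)=0$ on $[0,T]$. By (14), $\nu^\top\delta z$ is constant along every solution of the linearization of (3) about $\pi(X_t\xi)$, whatever the input.

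In terms of $\eta=\delta q$, these solutions are the solutions of the linearization of (2):
$$\frac d{dt}(W\dot\eta+P\eta)-N\dot\eta+(D\gamma-S)\eta=0. \tag{16}$$
Here $P=D_q(Wv)$ and $S=\frac12D_q(N(q,v)v)$, and all matrices are evaluated at $v=\dot q$.

At any instant $(\eta,\dot\eta)$ is arbitrary, and $\ddot\eta$ can be changed by any vector in $\ker W$. The coefficient of $\dot\eta$ in the conserved quantity $\nu^\top\delta z$ therefore annihilates $\ker W$. So it equals $\psi^\top W$ for a smooth $\psi(t)\in\mathbb R^k$, and we can write
$$\nu^\top\delta z=\psi^\top\big(W\dot\eta+(P-N)\eta\big)-\dot\psi^\top W\eta+d(t)^\top\eta \tag{17}$$
for some $d(t)$.

Differentiate (17), using (16) and the identity $\dot W-P+N=2C_u^\top$, which is the definition of $C$. The coefficient of $\dot\eta$ gives $d=0$. The coefficient of $\eta$ then gives
$$\ddot\psi^\top W+2\dot\psi^\top C_u^\top+\psi^\top(\dot N+D\gamma-S)=0. \tag{18}$$

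Multiplying (18) by $Z$ gives a regular second-order linear equation for $\psi$. Hence $\psi\equiv0$ if $\psi$ and $\dot\psi$ vanish at one instant.

Now multiply (18) by $Y$ and use $\dot q=\varphi'\dot\theta$, $\ddot\theta=\rho$. With $N$ and $C_u$ evaluated from here on at $(\varphi,\varphi')$, we obtain
$$2\dot\theta\,\dot\psi^\top C_u^\top Y+\psi^\top\big(B+\rho NY+\dot\theta^2K(\theta)\big)=0 \tag{19}$$
for a smooth matrix $K$.

Finally, the vector $(\eta,\dot\eta)=(0,\varphi')$ is tangent to $\{z=0\}$. Substituting it in (17) gives
$$\psi^\top p=0\quad\text{on }[0,T]. \tag{20}$$

*Step 2: $\psi$ vanishes.* Whenever $\dot\theta=0$, equations (19) and (20) say that $\psi^\top R_0=0$. If $\xi=0$, this holds for all $t$, so $\psi\equiv0$. Assume now that $\xi\neq0$.

Under A3(a), choose $t_0\in(0,T)$ at which $\theta$ is maximal. Then $\psi(t_0)=0$. Differentiating (19) and (20) at $t_0$ gives $\dot\psi(t_0)^\top R_1=0$. Hence $\dot\psi(t_0)=0$ and $\psi\equiv0$.

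Under A3(b), the last columns of $W$, $2C_u^\top$ and $\dot N+D\gamma-S$ in (18) are $\mu$, $\dot\mu$ and $\ddot\mu$. Thus $\psi^\top\mu$ is an affine function of $t$. It vanishes at two turning times, because $\psi$ does, so it vanishes identically.

The vectors $\mu$ and $p$ are independent at $\theta=0$. Indeed, $B_*=-A_*\mu\neq0$ there, and (13) holds because $h'(0)=0$. If $p_0$ were a multiple of $\mu$, then (13) would make it a multiple of $B_*$, contradicting the invertibility of $R_0$. By (20), $\psi$ therefore vanishes on a time interval around a passage through $\theta=0$. Again $\psi\equiv0$.

In both cases (17) gives $\nu_0=0$. Hence $\Gamma>0$ on $\mathcal D$, and (15) is smooth near $\pi(\mathcal D)$.

*Step 3: boundedness.* With $L_t=L(X_t\xi)$, we have
$$\Gamma(X_s\xi)=e^{2(\lambda+1)s}\,\Phi_s\left[\int_s^{s+T}e^{-2(\lambda+1)t}\Phi_t^{-1}L_tL_t^\top\Phi_t^{-\top}dt\right]\Phi_s^\top .$$
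So the derivative of $\Gamma$ along (4) satisfies
$$\dot\Gamma\ge2(\lambda+1)\Gamma+F\Gamma+\Gamma F^\top-LL^\top .$$
Let $r=(z^\top\Gamma^{-1}z)^{1/2}$. Along the closed loop (14), (15),
$$\frac d{dt}r^2\le-2(\lambda+1)r^2+O(r^3),\qquad \dot H=O(r).$$
Hence there are $\delta,c_1>0$ such that $\dot r\le-\lambda r$ and $|\dot H|\le c_1r$ whenever $\xi\in\mathcal D$ and $r\le\delta$. There, neither $r$ nor $H+c_1r/\lambda$ increases. Every solution starting in
$$\mathcal O=\{\xi\in\mathcal D,\ \ r<\delta,\ \ H+c_1r/\lambda<\bar h\}$$
therefore stays in a compact subset of $\mathcal O$, and $r(t)\le r(0)e^{-\lambda t}$. The set $\mathcal O$ is open and relatively compact, and it contains $\pi(\operatorname{int}\mathcal D)$. This proves **Y4** on $\mathcal O$.

*Step 4: convergence to one solution.* For $s\ge t\ge0$, equation (14) and $\|DX_{t-s}\|\le e^{\lambda_0(s-t)}$ give
$$\Big|\frac d{ds}X_{t-s}(\xi(s))\Big|\le c_2\,e^{\lambda_0(s-t)}e^{-\lambda s}$$
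for a constant $c_2$. Taking $t=0$ shows that $\xi_\infty=\lim_{s\to\infty}X_{-s}(\xi(s))$ exists. Integrating over $s\ge t$ gives $|X_t(\xi_\infty)-\xi(t)|=O(e^{-\lambda t})$. Thus $x(t)$ converges to $\pi(X_t\xi_\infty)$ at rate $\lambda$.

Moreover, $H(\xi_\infty)\ge H(\xi(0))-c_1r(0)/\lambda$. The limit is non-trivial whenever the right-hand side is positive. ∎

### C. Sharpness

**Proposition 3.** Fix $M$.

(a) If $m\le k-2$, then for a residual set of potentials, (7) has no solution $(\varphi,\rho)$ with $\varphi'\ne0$ on any open interval. For these potentials, no arc is traversed with two different speed profiles.

(b) If $m\le k-1$ and a target $\rho$ is fixed, then for a residual set of potentials, (7) has no solution $\varphi$ near $0$ with $\varphi'(0)\neq0$.

*Proof.* We count jets, as in the proof of Thom's transversality theorem [11]. In case (a) we may translate $\theta$, so it suffices to consider solutions near $0$. Put $s=2n$.

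A solution of (7a) obeys (8), which does not involve $V$. Its derivatives at $0$ up to order $s+1$ are smooth functions of
$$q(0),\quad v(0)\neq0,\quad a(0),\dots,a^{(s-1)}(0).$$
In case (a), append $\rho(0),\dots,\rho^{(s)}(0)$ to these data. The data form a manifold $\mathcal J$, of dimension $2n+ms+s+1$ in case (a) and $2n+ms$ in case (b). In both cases
$$\dim\mathcal J<k(s+1). \tag{21}$$

For $\jmath\in\mathcal J$, let $\mathcal E(V,\jmath)\in\mathbb R^{k(s+1)}$ collect the derivatives of orders $0,\dots,s$ of $\gamma(\varphi)+\rho p$ at $0$. A solution of (7) gives a zero of $\mathcal E(V,\cdot)$.

The map $\mathcal E$ is affine in $V$, and its linear part is onto for each $\jmath$. To see this, choose local coordinates $(\theta,\zeta)$ in which $\varphi$ is the $\theta$-axis. The function $\int_0^\theta g_0+g_1(\theta)^\top\zeta$, multiplied by a cutoff, has the arbitrary differential $g_0\,d\theta+g_1^\top d\zeta$ along $\varphi$ near $0$.

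Let $\mathcal K\subset\mathcal J$ be compact. By compactness, there is a finite-dimensional space $\mathcal V$ of functions on which the linear part is onto for all $\jmath$ in an open set $\mathcal U\supset\mathcal K$. For any $V_0$, the set
$$\{(V,\jmath)\in\mathcal V\times\mathcal U:\ \mathcal E(V_0+V,\jmath)=0\}$$
is a manifold. By (21), its dimension is less than $\dim\mathcal V$, so its projection to $\mathcal V$ has measure zero.

The potentials for which $\mathcal E$ has no zero on $\mathcal K$ are therefore dense. They also form an open set. Exhausting $\mathcal J$ by countably many compact sets proves both non-existence statements.

Suppose finally that an arc has two speed profiles, with $E_1>E_2$ on some open interval. A change of parameter multiplies both profiles by the square of its derivative, so we may arrange $E_1-E_2=1$. Write (6) with $\dot\theta^2=2E_i$ and $\ddot\theta=E_i'$. Subtracting the two equations gives (7a). Either one then gives (7b) with $\rho=E_1'$. This is excluded in case (a). ∎

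*Proof of Theorem 1.* The solutions in Proposition 1 have $\varphi'(0)\ne0$, and $R_0=R_1=[B_*\ \ p_0]$ at $\theta=0$. On a small interval $J$, the curve is embedded and A3(a) holds. Proposition 2 gives statements 1 and 2, since $\lambda$ can be arbitrarily large. Proposition 3 gives the negative parts of statements 3 and 4.

For the positive parts, fix $M(q_*)$. As the Hessian of $V$ varies, its block $V_{uu}$ is an arbitrary symmetric matrix, and $B_*=V_{ua}-V_{uu}M_{uu}^{-1}M_{ua}$ is independently arbitrary. If $m\ge k$, some Hessian gives $\operatorname{rank}B_*=k$. If $m=k-1$, take $B_*$ of rank $k-1$, with left kernel spanned by $\ell^\top$, and take $V_{uu}\ell$ not parallel to $M_{uu}\ell$. Since $A_*=V_{uu}M_{uu}^{-1}$, A1 and A2 then hold.

The required conditions thus fail only on an algebraic set of pairs $(M(q_*),\nabla^2V(q_*))$ whose fiber over each $M(q_*)$ is proper. The exceptional $2$-jets with $\nabla V=0$ lie in countably many submanifolds of codimension at least $n+1$. By the jet transversality theorem [11, Ch. 3], the $2$-jets of the potentials in a residual set are transverse to these submanifolds, and hence miss them. ∎

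## IV. Discussions

**D1)** For $k=m=1$, the free function in Remark 2 plays the role of the free function $\mathfrak s$ of [5]. There the curve is chosen first and the target is computed from it. Theorem 1 allows the opposite order for every linearly controllable system with one passive joint. For instance, $\rho=-\omega^2\theta$ gives a local family whose period does not depend on the amplitude.

**D2)** The idea of generating constraints as trajectories of an auxiliary system comes from [3], [12], which treat $k=1$. The additional ingredients here are the extra input $\rho''$ and the output $h$, whose decoupling matrix has full rank at the equilibrium. At the threshold $m=k-1$, the $m$ actuators enforce $2m$ constraints. For $k\ge2$ these constraints are not regular in the sense of [6], which is why (15) replaces the usual input-output linearizing law.

**D3)** Without actuators, (7) describes a geodesic to which the potential force is tangent. This is the characterization of strict normal modes by Albu-Schäffer, Lakatos and Stramigioli [13]. Such modes can be created by redesigning the potential [14]. Theorem 1 says how many actuators create their controlled counterpart in a given mechanism. The kinematic motions of Bullo and Lynch [15] admit every speed profile. They satisfy $p=0$, whereas our curves have $p_0\ne0$.

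**D4)** Center manifold arguments give local solutions of FBI equations in other settings [16], but these need not have the form (5). Proposition 3 excludes neither such solutions nor individual periodic motions. It also allows non-generic exceptions, such as identical pendula moving together. Our feedback uses the exact model, and its domain of attraction is only shown to contain a neighborhood of the family.

## V. Illustrative examples

In both examples the only input acts on a cart with position $y=q_a$. Angles are measured from the upward vertical, and time is scaled so that gravity equals one.

### A. Double pendulum on a cart

Let link $i$ have mass $m_i>0$, center of mass at distance $r_i>0$ from its lower joint, and moment of inertia $J_i$ about that joint. Then $J_2\ge m_2r_2^2$. Assume that the first link has length $l$ and that its mass lies on the segment between its joints, so $J_1\le m_1r_1l$.

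With $d_1=m_1r_1+m_2l$ and $d_2=m_2r_2$, we have
$$V=\sum_i d_i\cos q_i,\qquad \mu_i=d_i\cos q_i,\qquad M_{uu}(0)=\begin{bmatrix}J_1+m_2l^2&ld_2\\ ld_2&J_2\end{bmatrix}.$$
The system is of cart type. At the upright position, $A_*=-\mathrm{diag}(d_1,d_2)M_{uu}^{-1}$ and $B_*=-A_*\mu$. So A1 fails only if $M_{uu}(0)\,\mathrm{col}(1,1)$ is parallel to $\mathrm{col}(d_1,d_2)$. This never happens, because
$$\frac{J_1+m_2l(l+r_2)}{m_1r_1+m_2l}<l+r_2\le l+\frac{J_2}{d_2}.$$

For each frequency there is therefore a locally unique curve through the upright position that carries an attractive family of oscillations. By A3(b), it can be made attractive on every period disc over which the curve stays embedded and $R_0$ stays invertible.

### B. Several pendula on a cart

Consider $k$ separate pendula, with point masses $m_i$ and distinct lengths $l_i$:
$$l_i\ddot q_i+\ddot y\cos q_i=\sin q_i .$$
Here $A_*=-\mathrm{diag}(1/l_i)$ and $B_*=\mathrm{col}(m_i)$, so A1 holds for every $k$. Equations (7) become
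$$l_iq_i''+y''\cos q_i=0,\qquad \rho\,(l_iq_i'+y'\cos q_i)=\sin q_i. \tag{22}$$

Put $\chi=\arctan(\rho y')$, $\kappa=-\rho'\cos^2\chi$ and $\varepsilon_i=\chi-q_i$. Where $\rho\neq0$, these definitions and the second equation in (22) read
$$q_i'=-\frac{\sin\varepsilon_i}{\rho\,l_i\cos\chi},\qquad y'=\frac{\tan\chi}{\rho},\qquad \rho'=-\frac{\kappa}{\cos^2\chi}. \tag{23}$$
Differentiating the second equation in (22) shows that, given (23), the first is equivalent to
$$\sin2\varepsilon_i=2\kappa\,l_i\sin q_i. \tag{24}$$

At the upright position, (22) gives $q_i'(0)=-\omega^2y'(0)/(1+\omega^2l_i)$. Hence $y'(0)\ne0$ for an embedded curve, and
$$\lim_{\theta\to0}\frac{\varepsilon_i}{\chi}=a_i:=\frac{\omega^2l_i}{1+\omega^2l_i}\in(0,1). \tag{25}$$

For $k=1$, Theorem 1 immerses every target locally. The next two cases show the threshold.

**Proposition 4.** Let $\omega>0$.

(a) If $k=2$ and $l_1<l_2$, the problem has a solution of frequency $\omega$ at the upright position in which the amplitude of $q_1$ takes every value in $(0,\arccos(l_1/l_2)]$.

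(b) If $k\ge3$, the problem has no solution at the upright position.

*Proof.* (a) Take the solution from Proposition 1, with $y'(0)<0$. By Remark 2 and the symmetry of (22), it is odd in $\theta$. It suffices to continue it for $\theta>0$. Define
$$\Omega=\{0<q_1,q_2<\tfrac\pi2:\ l_2\cos q_1>l_1\cos q_2\},\qquad w=\frac{e^{2\mathrm iq_1}}{l_1\sin q_1}-\frac{e^{2\mathrm iq_2}}{l_2\sin q_2}.$$
On $\Omega$ we have $\operatorname{Im}w>0$. The two equations (24) are compatible exactly when $\operatorname{Im}(e^{-2\mathrm i\chi}w)=0$. They therefore determine smooth functions $\chi=\frac12\arg w\in(0,\frac\pi2)$ and $\kappa$ on $\Omega$.

On the diagonal, $\chi=q_1$. On $\Omega_+=\Omega\cap\{q_2<q_1\}$ we have $\operatorname{Im}(e^{-2\mathrm iq_1}w)>0$, so $\chi>q_1>q_2$ and $\kappa>0$.

For small $\theta>0$, our solution lies in $\Omega_+$, with $\chi>0$ and $\rho<0$. Continue it by (23). Then $q_1$ and $q_2$ increase strictly, and $\rho$ decreases. With $q_1$ as the independent variable, the derivatives of $\ln|\rho|$ and $y$ are smooth functions on $\Omega_+$, and $d\theta/dq_1$ is $|\rho|$ times such a function. So the solution continues until $(q_1,q_2)$ tends to a boundary point of $\Omega_+$.

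By (23) and (24),
$$\frac{dq_2}{dq_1}=\frac{\sin q_2\cos\varepsilon_1}{\sin q_1\cos\varepsilon_2}.$$
This equation is smooth on $\Omega$ and has the diagonal as a solution. By uniqueness, the boundary point is not on the diagonal inside $\Omega$. It therefore satisfies $l_2\cos q_1=l_1\cos q_2$ with $q_2>0$, which gives $q_1>\arccos(l_1/l_2)$.

The curve is embedded because $q_1'>0$. For $\theta>0$, the $i$th row of $R_0$ is
$$m_il_i\begin{bmatrix}\dfrac{\cos(2q_i-\chi)}{l_i\cos\chi}&\ \dfrac{\sin q_i}{\rho}\end{bmatrix}.$$
Thus $\det R_0$ is a nonzero multiple of $\operatorname{Re}(e^{-\mathrm i\chi}w)=|w|\cos\chi>0$. Choose $\theta_+=-\theta_-$ with $q_1(\theta_+)>\arccos(l_1/l_2)$. Then A3(b) holds, and Proposition 2 applies.

(b) Suppose a solution exists, and take $\theta\neq0$ small. By (23) and (24),
$$q_i'=b_0\,\frac{\sin q_i}{\cos\varepsilon_i},\qquad b_0=-\frac{\kappa}{\rho\cos\chi}\neq0 .$$
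The logarithmic derivative of (24), together with $\chi'=q_i'+\varepsilon_i'$, gives
$$\chi'=b_0S_i+\frac{\kappa'}{\kappa}T_i,\qquad T_i=\tfrac12\tan2\varepsilon_i,\quad S_i=\frac{\sin q_i+T_i\cos q_i}{\cos\varepsilon_i}.$$
So the points $(T_i,S_i)$ are collinear. Taylor expansion with $q_i=\chi-\varepsilon_i$ gives
$$T_i=\varepsilon_i+O(\chi^3),\qquad S_i=\chi-\tfrac16\chi^3+\varepsilon_i^2(\chi+\varepsilon_i)+O(\chi^5).$$

The points $\big(T_i/\chi,\ (S_i-\chi)/\chi^3+\frac16\big)$ are also collinear. By (25), they converge to $(a_i,\,a_i^2+a_i^3)$. The $a_i$ are distinct, and $a\mapsto a^2+a^3$ is strictly convex on $(0,1)$. Three of these limits cannot be collinear, which is a contradiction. ∎

## VI. Conclusions and future work

For a generic potential, I&I orbital stabilization along a curve through a critical point is possible exactly when the passive joints outnumber the actuators by at most one. The target can be prescribed exactly when they do not outnumber the actuators. In both cases the FBI equation reduces to a regular initial value problem, and the oscillations can be made locally attractive.

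Open questions include global domains of attraction, friction in the passive joints, and the use of the free functions in Remark 2 to meet the impact conditions of walking robots.

## Appendix: Immersion and Invariance Method

For a system $\dot x=f(x)+g(x)u$, the design of [4] asks for the following, labeled as in [5].

- **Y1.** A lower-dimensional system $\dot\xi=\alpha(\xi)$ with non-trivial periodic solutions.
- **Y2.** A map $\pi$ satisfying the FBI equation $D\pi(\xi)\alpha(\xi)-f(\pi(\xi))\in\operatorname{im}g(\pi(\xi))$.
- **Y3.** A function $z$ of the state whose zero set is the image of $\pi$.
- **Y4.** A feedback that produces the target dynamics on $\{z=0\}$, keeps the state bounded, and drives $z$ to zero.

In this paper Y3 and Y4 hold on a neighborhood of the immersed open disc, and convergence is proved directly in Proposition 2.
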